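\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm,cite}
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The Statistical Value of a Bootstrapped Gate in Secure Distributed Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how the accuracy of a secure distributed classifier depends on the encrypted computation spent on a prediction. Each of $K$ parties holds $n$ i.i.d.\ samples, trains any local model, and encrypts any number of symbols modulo $q$. The cloud forms linear combinations for free and evaluates $G$ nonlinear gates. The task is binary classification in dimension $d$ under standard density, margin, and H\"older conditions, with smoothness $\beta\le1$ and $K\le n^{2\beta/d}$. The minimax excess risk is shown to equal, up to constant factors, that of a centralized learner with $nW\ln(eK/W)$ samples, where $W=\min\{K,q^2G\}$. The lower bound holds for all $q$ and $G$. An explicit algorithm attains it when $G$ and $K$ exceed a constant multiple of $\ln^3(enK)$. The same law governs two servers that hold additive shares modulo $q$ and exchange $G$ bits interactively. In contrast, the fuzzy OR rule, which follows the best local score, is worth only $n\ln(eK)$ samples with the best local models and unlimited precision. The proofs rest on sharp bounds for the Fisher information carried by modular sums and by protocols on modular shares.
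\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{ootstrapping} makes fully homomorphic encryption possible~\cite{gentry} and accounts for most of its cost. In the TFHE scheme~\cite{tfhe,pbs}, adding ciphertexts is cheap, whereas each Boolean gate or table lookup on a small plaintext space takes a bootstrapping. Additive secret sharing~\cite{prio} has the same asymmetry: servers add shares locally but must communicate to do anything nonlinear. Kumar, Zhang, Fischer, and Freudenthaler~\cite{source} obtained a practical secure classifier by moving the learning out of the encrypted domain. Each party trains a local model in the clear and answers a query with an encrypted label and membership score. The cloud then evaluates a fuzzy OR, that is, it finds the best score. Its running time is independent of the input dimension and linear in the number $K$ of parties. Subsequent work retains the encrypted minimum as the aggregation step~\cite{operator}.

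Maximum and sum rules for combining classifiers have long been compared~\cite{kittler}. Voting among local nonparametric classifiers is consistent~\cite{predd} and can attain the centralized minimax rate of~\cite{at}, as shown in~\cite{bignn,ryu}. Lower bounds in distributed statistics~\cite{zdjw,bho} and in secure aggregation~\cite{price} constrain the number of bits that the parties send. Lower bounds on nonlinear gates~\cite{boyar} concern a prescribed function with a prescribed input encoding, whereas a learner may choose both. Counting inputs does not help either, because free additions let a single gate depend on all the parties. The architecture of~\cite{source} therefore raises two questions. How accurate can a classifier be with a given number of bootstrapped gates, and is the encrypted minimum a good way to spend them?

This study answers both questions for the binary nonparametric model of Definition~\ref{def_model}, with gates counted at the plaintext level as in Definition~\ref{def_circuit}. Let each party hold $n$ i.i.d.\ samples, let $N=nK$, and assume $K\le n^{2\beta/d}$, which is the range of $K$ treated in~\cite{bignn}. Up to constant factors, we prove the following.
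\begin{enumerate}
\item No method with $G$ gates modulo $q$ beats a centralized learner with $nW\ln(eK/W)$ samples, where $W=\min\{K,q^2G\}$. In particular, centralized accuracy requires of the order of $K/q^2$ gates.
\item An explicit method attains this bound when $\min\{G,K\}$ is at least a constant multiple of $\ln^3(eN)$.
\item Both statements also hold for two servers that exchange $G$ bits about additive shares modulo $q$, in any number of rounds.
\item With optimal local models, the encrypted minimum is worth $n\ln(eK)$ samples.
\end{enumerate}
Two further results treat the cost of centralized accuracy for larger $K$, and parties that each hold a single class.

The main new tools are two inequalities. The first states that $m$ sums modulo $q$ of independent, nearly fair bits carry Fisher information $O(q^2m)$ about their bias. The second gives $O(q^2G)$ for a $G$-bit protocol on additive shares of the bits. Neither loses a logarithm, which is needed in order to identify the factor $\ln(eK/W)$. Both are known for $q=2$; see~\cite{cung} for parities, and~\cite{cr,hlps,gstw} for protocols and the related Gap-Hamming problem. The extension to other gadgets in~\cite{gstw} assumes independent uniform inputs, which the shares of a bit are not when $q\ge3$. The gap-majority lemma of~\cite{sy} permits dependent inputs, but it loses an additive constant per coordinate, whereas the cost per party here is of order $q^{-2}$. Like~\cite{sy}, we track the conditional variance of a sum and use the rectangle property. We also use the conditioning device of~\cite{bjks}, random pinning~\cite{montanari,rt}, the discrete Stam argument~\cite{kagan}, and the passage from Fourier coefficients to coin problems~\cite{agrawal}. The algorithm combines censored voting~\cite{rago} with sampling at geometric scales~\cite{fm}.

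Section~\ref{sec_review} fixes the models, and Section~\ref{sec_info} develops the lower bounds. Section~\ref{sec_alg} describes the algorithm. The minimax rates follow in Section~\ref{sec_rates}, and Section~\ref{sec_end} closes with what remains open. All proofs are in the appendices.

\section{Review of Secure Distributed Classification}\label{sec_review}
\subsection{Notations and Definitions}
\begin{itemize}
\item $q\ge2$ and $G\ge1$ are integers, and $q$ need not be prime.
\item $\eps_1,\dots,\eps_K$ are independent signs and $z_k=(1+\eps_k)/2$. The signs are uniform, except under $\E_\theta$, where $\eps_k$ has mean $\theta_k$.
\item For $F:\{\pm1\}^K\to\mathbb{R}$, put $\hat F(A)=\E[F\prod_{k\in A}\eps_k]$, $\hat F(k)=\hat F(\{k\})$, and $\partial_kF=(F|_{\eps_k=1}-F|_{\eps_k=-1})/2$.
\item $I_t$ is a random subset of $\{1,\dots,K\}$ that contains each index independently with probability $t$. Entropy $H$ is in nats, and $\osc$ denotes maximum minus minimum.
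\item The positive constants $c,C$ may change from line to line. Like the constants implied by $\asymp$, they depend only on the parameters fixed in Definition~\ref{def_model}, and never on $n,K,q,G$.
\end{itemize}

\begin{definition}[Data Model]\label{def_model}
Fix $d\ge1$, $\beta\in(0,1]$, $\alpha\ge0$ with $\alpha\beta\le1$ and $\alpha\beta<d$, as well as $L>0$, $C_0\ge1$, and $0<\mu_0\le1\le\mu_1$. Let $\mathcal P$ be the set of laws of $(X,Y)\in[0,1]^d\times\{\pm1\}$ such that $X$ has a density with values in $[\mu_0,\mu_1]$ and $\eta(x)=\E[Y\mid X=x]$ satisfies
\begin{equation}
|\eta(x)-\eta(x')|\le L\|x-x'\|_\infty^\beta,\qquad \Prob(0<|\eta(X)|\le t)\le C_0t^\alpha\quad(t>0).
\end{equation}
Each of $K$ parties holds $n$ samples. All $N=nK$ samples are i.i.d.\ from an unknown $P\in\mathcal P$.
\end{definition}

A method $\hat c$ has excess risk $\E[|\eta(X)|\mathbf 1\{\hat c(X)\eta(X)<0\}]$ at a fresh query $X$. For a family $\mathfrak A$ of methods, $\mathcal E^*(\mathfrak A)$ is the infimum over $\mathfrak A$ of the supremum of this risk over $\mathcal P$. Put
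\begin{equation}
\gamma=\frac{\beta}{2\beta+d}.
\end{equation}
The centralized minimax rate is $N^{-\gamma(1+\alpha)}$~\cite{at}. The condition $K\le n^{2\beta/d}$ is equivalent to $K\le N^{2\gamma}$.

\subsection{Secure Aggregation of Local Models}
In the following definitions, local computation is unrestricted and may differ between the parties. Every step may depend on the query and on public coins, and the parties and servers may also use private coins.

\begin{definition}[Bootstrapped Circuits $\mathfrak C(q,G)$]\label{def_circuit}
Each party submits a vector over $\Zq$ of any fixed length. The cloud evaluates a sequence of gates. A gate applies an arbitrary table $\Zq^2\to\Zq$ to two affine combinations of the submitted symbols and the earlier gate outputs. The cloud returns some further affine combinations, from which the user computes a label in any way. The number of gates plus the number of returned symbols is at most $G$.
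\end{definition}

Boolean gates, multiplications, and programmable bootstrappings are all gates in this sense. The definition describes the computation on the plaintexts. It does not charge for uploads or for the ciphertext noise caused by additions.

\begin{definition}[Two-Server Protocols $\mathfrak T(q,G)$]\label{def_servers}
Each party splits a vector over $\Zq$ into two additive shares, the first being fresh and uniform, and gives one share to each server. The servers run an interactive protocol of at most $G$ bits, whose transcript determines the label. At any stage, the parties may read the transcript and share further vectors.
\end{definition}

\begin{definition}[Fuzzy OR Rules $\mathfrak S$]\label{def_or}
Party $k$ reports two real scores $s_{k,+},s_{k,-}$. The label is any function of $\min_ks_{k,+}$, $\min_ks_{k,-}$, and the smallest indices attaining these two minima.
\end{definition}

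The prediction rule of~\cite{source}, with ties broken by index, belongs to $\mathfrak S$ at every precision. Its scores are the complements of the membership values.

\begin{definition}[Width]
The width of $\mathfrak C(q,G)$ and of $\mathfrak T(q,G)$ is $W=\min\{K,q^2G\}$. The width of $\mathfrak S$ is $W=1$. We write
\begin{equation}\label{eq_delta}
\Lambda=\ln(eK/W),\qquad \delta_W=(nW\Lambda)^{-\gamma}.
\end{equation}
\end{definition}

\section{Information Carried by Secure Aggregation}\label{sec_info}
\subsection{Modular Sums and Modular Shares}
\begin{result}[Modular Sums]\label{res_sum}
Let $g_1,\dots,g_K\in\Zq^m$ and $S=\sum_kz_kg_k$. Every real function $f$ satisfies
\begin{equation}
\sum_{k=1}^K\big|\E[f(S)\eps_k]\big|\le70\,q\sqrt{m\,\E f(S)^2}.
\end{equation}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_sum}.
\end{IEEEproof}

\begin{result}[Modular Shares]\label{res_share}
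Let $u$ be uniform on $\Zq^K$ and independent of $z$, and let $v=u+z$. Let $\Pi$ be the transcript of a deterministic protocol of at most $G$ bits between a server holding $u$ and a server holding $v$. Every real function $f$ satisfies
\begin{equation}
\sum_{k=1}^K\big|\E[f(\Pi)\eps_k]\big|\le32\,q\sqrt{G\,\E f(\Pi)^2}.
\end{equation}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_share}.
\end{IEEEproof}

Take for $f$ the conditional expectation of $\sum_k\eps_k$. Then $\E f^2$ is the Fisher information about a common mean of the signs, evaluated at zero, and the two results bound it by $4900\,q^2m$ and $1024\,q^2G$. Both proofs use the fact that increments along a cycle sum to zero. A party can therefore push the output in a consistent direction only if the relevant distribution on its cycle is nonuniform, and nonuniformity costs entropy.

\subsection{A Lower Bound on the Excess Risk}
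The next result says that a method of width $W$ is limited by the evidence of the $W$ best informed parties.

\begin{result}[Limitation to $W$ Parties]\label{res_top}
Consider a method from one of the three families, of width $W$, in which party $k$ holds only the sign $\eps_k$. Let $F(\eps)$ be the expected output label. For $\theta\in[0,1]^K$, let $R^2$ be the sum of the $W$ largest of the numbers $\theta_k^2$. Then
\begin{equation}
|\E_\theta F-\E_{-\theta}F|\le404\,R.
\end{equation}
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_top}.
\end{IEEEproof}

\begin{result}[Risk Bound]\label{res_lower}
There are constants $c_0,\delta_0\in(0,1)$ with the following property. Let $\mathfrak A$ be one of the three families, of width $W$. Let $0<\delta\le\delta_0$ and $\lambda=n\delta^{d/\beta}$. If $\lambda\delta^2\le1$ and
\begin{equation}\label{eq_cond}
\delta^2\min\Big\{W(\lambda\Lambda+\Lambda^2),\ \sqrt{WK(\lambda+\lambda^2)}\Big\}\le c_0,
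\end{equation}
then $\mathcal E^*(\mathfrak A)\ge c\,\delta^{1+\alpha}$.
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_lower}.
\end{IEEEproof}

\section{A Rate-Optimal Aggregation Algorithm}\label{sec_alg}
\subsection{Local Votes}
Matching the lower bound requires hearing the most confident parties without spending gates to locate them. Algorithm~\ref{alg_vote} lets them select themselves: a party votes only if $g$ independent local classifiers agree.

\begin{algorithm}[h]
\caption{Vote of party $k$}\label{alg_vote}
\begin{algorithmic}[1]
\REQUIRE Query $x$; a grid of cubic cells of side $h$; an integer $g\ge1$; an odd integer $\ell\ge1$.
\STATE If fewer than $g\ell$ local samples lie in the cell of $x$, return $o_k=0$.
\STATE Split the first $g\ell$ labels in that cell into $g$ groups of size $\ell$, and take the majority in each group.
\RETURN their common value $o_k\in\{\pm1\}$ if the $g$ majorities agree, and $o_k=0$ otherwise.
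\end{algorithmic}
\end{algorithm}

\subsection{Homomorphic Evaluation of the Global Vote}
A sum of about $q^2$ nearly fair votes fluctuates by about $q$. Its residue modulo $q$ thus retains a constant fraction of the information, and one gate extracts it. Strongly biased votes wrap around the modulus, however. Algorithm~\ref{alg_agg} deals with this by using blocks of geometrically distributed length, for which the expected output of a block always has the correct sign.

\begin{algorithm}[h]
\caption{Aggregation of the votes}\label{alg_agg}
\begin{algorithmic}[1]
\REQUIRE Votes $o_1,\dots,o_K\in\{0,\pm1\}$; a nominal number $w\le K$ of voters; an odd integer $M\le w/4$.
\STATE If $q\ge3$, set $\varphi=(2\pi/q)\max\{1,\lfloor(q/3)\sqrt{M/w}\rfloor\}$.
\FOR{$b=1$ to $M$}
\STATE With probability $1/2$ set $i=0$, and otherwise draw $i$ uniformly from $\{0,\dots,\lceil\log_2K\rceil\}$. Set $\tau=2^{-i}K/(4M)$.
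\STATE Draw $\nu_b$ from the geometric law on $\{0,1,\dots\}$ with mean $\tau$. Block $b$ consists of the next $\nu_b$ unused parties, or of as many as remain.
\STATE If $q\ge3$, let $S_b$ be the sum of the block's votes modulo $q$, and draw a sign $\chi_b$ with mean $\frac12\sin(\varphi S_b)$.
\STATE If $q=2$, let $S_b^\pm$ be the parity of the number of votes $\pm1$ in the block. By a fair coin, set $\chi_b=(-1)^{S_b^-}$ or $\chi_b=-(-1)^{S_b^+}$.
\ENDFOR
\RETURN the majority of $\chi_1,\dots,\chi_M$.
\end{algorithmic}
\end{algorithm}

\begin{result}[Cost and Error of the Aggregation]\label{res_agg}
Algorithm~\ref{alg_agg} can be implemented in $\mathfrak C(q,C_1M)$, with only the label returned, and in $\mathfrak T(q,C_1M)$, where $C_1$ is an absolute constant. Suppose that the votes are i.i.d.\ with $\Prob(o_k=\pm1)=p_\pm$, where $p_+\ge p_-$, and that for some $C_2\ge1$,
\begin{equation}\label{eq_votes}
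p_+\ge\frac{w}{C_2K},\qquad p_-\le\frac{C_2w}{K},\qquad w\le C_2q^2M.
\end{equation}
Put $r=(p_+-p_-)/(p_++p_-)$. Then the output is $-1$ with probability at most
\begin{equation}\label{eq_err}
\exp(-cwr^2)+2\exp\big(-cM/\ln^2(eK)\big),
\end{equation}
where $c$ depends only on $C_2$. The same holds with the two labels exchanged.
\end{result}
\begin{IEEEproof}
See Appendix~\ref{app_agg}.
\end{IEEEproof}

\section{Minimax Rates of Secure Distributed Classification}\label{sec_rates}
The upper bounds of this section use the condition
\begin{equation}\label{eq_log}
\min\{G,K\}\ge A\ln^3(eN),
\end{equation}
where $A$ is a sufficiently large constant that depends only on the parameters of Definition~\ref{def_model}. The lower bounds do not use it.

\subsection{Identically Distributed Parties}
\begin{result}[Accuracy for a Given Budget]\label{res_main}
Assume $K\le n^{2\beta/d}$. Let $\mathfrak A$ be $\mathfrak C(q,G)$ or $\mathfrak T(q,G)$, and let $W=\min\{K,q^2G\}$.
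\begin{enumerate}
\item For all $q$ and $G$, $\mathcal E^*(\mathfrak A)\ge c\,\delta_W^{1+\alpha}$.
\item Under (\ref{eq_log}),
\begin{equation}
\mathcal E^*(\mathfrak A)\asymp\Big(nW\ln\frac{eK}{W}\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}}.
\end{equation}
\item For fuzzy OR rules,
\begin{equation}
\mathcal E^*(\mathfrak S)\asymp\big(n\ln(eK)\big)^{-\frac{\beta(1+\alpha)}{2\beta+d}}.
\end{equation}
\end{enumerate}
\end{result}

\begin{result}[Cost of Centralized Accuracy]\label{res_cost}
Let $n$ and $K$ be arbitrary, let $K^*=\min\{K,N^{2\gamma}\}$, and let $\mathfrak A$ be $\mathfrak C(q,G)$ or $\mathfrak T(q,G)$.
\begin{enumerate}
\item If $\mathcal E^*(\mathfrak A)\le DN^{-\gamma(1+\alpha)}$, then $G\ge c_DK^*/q^2$, where $c_D>0$ depends also on $D$.
\item If $G\ge K^*/q^2$ and (\ref{eq_log}) holds, then $\mathcal E^*(\mathfrak A)\le CN^{-\gamma(1+\alpha)}$.
\end{enumerate}
\end{result}

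\subsection{Parties Holding a Single Class}
In the image experiments of~\cite{source}, different parties own different classes. The following model takes label skew to its extreme.

\begin{result}[Label Skew]\label{res_skew}
Let $\alpha=0$. Suppose that each party independently draws one label from $P_Y$ and then $n$ inputs from the corresponding class-conditional law. Let $\mathfrak A$ be $\mathfrak C(q,G)$ or $\mathfrak T(q,G)$.
\begin{enumerate}
\item For all $n$ and $K$, $\mathcal E^*(\mathfrak S)\ge1/1616$.
\item If $G\ge A\ln^3(eK)$ and $q^2G\le K^{2\gamma}$, then $\mathcal E^*(\mathfrak A)\asymp1/(q\sqrt G)$ for every $n$.
\end{enumerate}
\end{result}
\begin{IEEEproof}
Results~\ref{res_main}--\ref{res_skew} are proved in Appendix~\ref{app_rates}.
\end{IEEEproof}

\subsection{Main Inferences}
Under the assumptions of Result~\ref{res_main} and condition (\ref{eq_log}), the rates can be read as follows.
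\begin{itemize}
\item The quantity $W\ln(eK/W)$ is the order of the sum of the $W$ largest squares of $K$ standard normal variables. Thus $G$ gates are worth the $q^2G$ most confident parties, and the encrypted minimum is worth the single most confident one.
\item At a fixed modulus, centralized accuracy requires a gate count linear in $K$, even though additions are free. The encrypted minimum of~\cite{source} has this linear cost, but its worst-case rate is already attained with $O(\ln^3(eN))$ gates.
\item In terms of rates, doubling the modulus is equivalent to quadrupling the number of gates.
\item With two servers, interaction and feedback to the parties improve the risk by at most a constant factor, since Algorithm~\ref{alg_agg} uses neither.
\end{itemize}
These are worst-case statements for growing $K$. They do not conflict with the accuracies reported in~\cite{source} for two or three parties.

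\section{Concluding Remarks}\label{sec_end}
For the nonparametric model and the parameter range of Result~\ref{res_main}, the encrypted computation affects the attainable accuracy only through the product $q^2G$. The lower bounds cover all local models and all encodings modulo $q$, and they need no computational assumption. We have not determined the full trade-off for $K>n^{2\beta/d}$, or for $G$ or $K$ below the bound (\ref{eq_log}). Smoothness $\beta>1$ and the dependence on the number of classes are not treated. Finally, the time per bootstrapping grows with $q$ and with the noise to be tolerated, so turning the gate counts into optimal running times requires an analysis of the particular encryption scheme.

\appendices
\section{Proof of Result~\ref{res_sum}}\label{app_sum}
Let $Z$ be a random element of $\Zq^m$ with mass function $p$, and let $g\in\Zq^m$. Let $p_*(s)$ be the minimum of $p$ on the coset $s+\langle g\rangle$, which has at most $q$ elements. With $0/0=0$, define
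\begin{equation}
h_g(Z)=\sum_s\big(\sqrt{p(s)}-\sqrt{p(s-g)}\big)^2,\qquad
\kappa_g(Z)=\sum_s\frac{(p(s)-p_*(s))^2}{p(s)}.
\end{equation}
Since $h_g$ is a squared Hellinger distance, adding an independent variable to $Z$ cannot increase it. Every real function $\phi$ satisfies $\sum_sp_*(s)(\phi(s+g)-\phi(s))=0$. Subtracting this sum and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_cycle}
\big(\E[\phi(Z+g)-\phi(Z)]\big)^2\le\kappa_g(Z)\,\E\big[(\phi(Z+g)-\phi(Z))^2\big].
\end{equation}

\paragraph{Part 1}
Let $Z=Z_1+\dots+Z_r$ with independent summands and $r^3\le q$, and put $\bar h=r^{-1}\sum_ih_g(Z_i)$. We claim that
\begin{equation}\label{eq_kappa}
\kappa_g(Z)\le144\,q^2\bar h/r.
\end{equation}
Let $\tilde Z_i=Z_i+\nu_ig$, where the $\nu_i$ are independent with $\Prob(\nu_i=j)=2^{-j-1}$ for $j\ge0$. The mass functions obey $2\tilde p_i(s)=p_i(s)+\tilde p_i(s-g)$. Hence $\tilde p_i(s-g)\le2\tilde p_i(s)$, and the support of $\tilde p_i$ is a union of cosets. On this support define $\rho_i(s)=\tilde p_i(s-g)/\tilde p_i(s)-1$. Then
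\begin{equation}
\E\rho_i(\tilde Z_i)=0,\qquad \E\rho_i(\tilde Z_i)^2\le(1+\sqrt2)^2h_g(\tilde Z_i)\le6h_g(Z_i).
\end{equation}
Define $\tilde p$ and $\rho$ in the same way for $\tilde Z=\sum_i\tilde Z_i$. The convolution formula gives $\rho(\tilde Z)=\E[\rho_i(\tilde Z_i)\mid\tilde Z]$ for each $i$. Averaging over $i$ and using independence,
\begin{equation}
h_g(\tilde Z)\le\E\rho(\tilde Z)^2\le r^{-2}\sum_i\E\rho_i(\tilde Z_i)^2\le6\bar h/r.
\end{equation}
The sum $\nu=\sum_i\nu_i$ has $\E\nu^2=r^2+2r\le3r^2$. Convexity of the squared Hellinger distance and the triangle inequality give
\begin{equation}
\sum_s\big(\sqrt{p(s)}-\sqrt{\tilde p(s)}\big)^2\le\E[\nu^2]\,h_g(Z)\le3r^2\bar h.
\end{equation}
On a coset $\Gamma$,
\begin{equation}
\osc_\Gamma\sqrt p\le2\max_\Gamma\big|\sqrt p-\sqrt{\tilde p}\big|+\sum_{s\in\Gamma}\big|\sqrt{\tilde p(s)}-\sqrt{\tilde p(s-g)}\big|.
\end{equation}
Squaring and summing yields $\sum_\Gamma(\osc_\Gamma\sqrt p)^2\le24r^2\bar h+12q\bar h/r\le36q\bar h/r$. Since $(p-p_*)^2/p\le4(\osc_\Gamma\sqrt p)^2$ on $\Gamma$ and $|\Gamma|\le q$, (\ref{eq_kappa}) follows.

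\paragraph{Part 2}
For a fixed set $I$, let $S_I=\sum_{k\in I}z_kg_k$. In this part, $H$, $h_g$, and $\kappa_g$ are evaluated for fixed $I$ and then averaged over $I$. Put
\begin{equation}
\Phi(t)=\E H(S_{I_t}),\qquad D(t)=\sum_k\E\,h_{g_k}(S_{I_t\setminus k}).
\end{equation}
If $z$ is a fair bit independent of $Z$, then $H(Z+zg)-H(Z)$ is the mutual information between $z$ and $Z+zg$. Pinsker's inequality shows that
\begin{equation}
H(Z+zg)-H(Z)\ge\frac14\sum_s\frac{(p(s)-p(s-g))^2}{p(s)+p(s-g)}\ge\frac{h_g(Z)}4.
\end{equation}
Therefore $\Phi'(t)=\sum_k\E[H(S_{I_t\cup k})-H(S_{I_t\setminus k})]\ge D(t)/4$, and $\int_0^1D\le4m\ln q$.

The function $D$ is nonincreasing. There are at least $(\log_2q)/3$ values $r\in\{1,2,4,\dots\}$ with $r^3\le q$, and the corresponding intervals $(1/(4r),1/(2r))$ are disjoint. One of these values thus satisfies $D(1/(2r))\le48rm\ln2\le34rm$. Split $I_{1/2}$ uniformly at random into $r$ parts. Each part has the law of $I_{1/(2r)}$, and given the split, the $r$ partial sums are independent. By (\ref{eq_kappa}),
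\begin{equation}\label{eq_total}
\sum_k\E\,\kappa_{g_k}(S_{I_{1/2}\setminus k})\le\frac{144q^2}{r}D\Big(\frac1{2r}\Big)\le4900\,q^2m.
\end{equation}

\paragraph{Part 3}
Let $F(\eps)=f(S)$. Fix $I$ and $k$, and put $\phi(s)=\frac12\E f(s+S_{(I\cup k)^c})$ and $Z=S_{I\setminus k}$. Then $\phi(Z+g_k)-\phi(Z)=\E[\partial_kF\mid\eps_{I\setminus k}]$. By (\ref{eq_cycle}) and Parseval's identity,
\begin{equation}
|\hat F(k)|\le\kappa_{g_k}(S_{I\setminus k})^{1/2}\Big(\sum_{A\ni k,\ A\setminus k\subseteq I}\hat F(A)^2\Big)^{1/2}.
\end{equation}
Average over $I=I_{1/2}$, sum over $k$, and apply the Cauchy--Schwarz inequality with (\ref{eq_total}):
\begin{equation}
\sum_k|\hat F(k)|\le70q\sqrt m\,\Big(\sum_A|A|\,2^{1-|A|}\hat F(A)^2\Big)^{1/2}\le70q\sqrt{m\,\E F^2}.
\end{equation}

\section{Proof of Result~\ref{res_share}}\label{app_share}
Fix signs $s_k$ and let $T=\sum_ks_k\eps_k$. By the Cauchy--Schwarz inequality, it suffices to prove that $\E(\E[T\mid\Pi])^2\le1024\,q^2G$.

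By independent fair coins, let $D_k$ be $(1,u_k)$ or $(2,v_k)$. The vector $D$ is independent of $\eps$. Let $I=I_t$ be independent of everything else, and let $\mathcal F$ be generated by $(\Pi,D,I,\eps_I)$. Put $T_{-k}=T-s_k\eps_k$ and define
\begin{equation}
m_k=\E[\eps_k\mid\mathcal F],\qquad\zeta_k=s_k\Cov(T_{-k},\eps_k\mid\mathcal F),
\end{equation}
\begin{equation}
a(t)=\E\sum_{k\notin I}m_k^2,\qquad b(t)=\E\sum_{k\notin I}\zeta_k,\qquad Q(t)=\E\sum_{k\notin I}\zeta_k^2.
\end{equation}
Given $(D,I,\eps_I)$, the signs outside $I$ are independent and uniform. Their mutual informations with $\Pi$ therefore sum to at most $G\ln2$, and Pinsker's inequality gives $a\le2G$.

\paragraph{Part 1}
We show that
\begin{equation}\label{eq_bQ}
b^2\le32q^2aQ\le BQ,\qquad B:=64q^2G.
\end{equation}
Fix $k$. Condition on a set $I$ not containing $k$, on $\eps_I$, on $(D_l)_{l\ne k}$, and on $\Pi$. The $2q$ values of $D_k$ are the vertices of a cycle whose edges are the $2q$ values of $(u_k,v_k)$. Let $w_e$ be the conditional probability of edge $e$, and let $w_*=\min_ew_e$. Each vertex $y$ meets one edge with $\eps_k=1$ and one with $\eps_k=-1$, of probabilities $w_y^+$ and $w_y^-$. The event $D_k=y$ has probability $p_y=(w_y^++w_y^-)/2$. On this event, $m_k$ equals $m_y=(w_y^+-w_y^-)/(2p_y)$, and $\zeta_k$ takes a value $\zeta_y$. Set $m_y=\zeta_y=0$ if $p_y=0$. We claim that
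\begin{equation}\label{eq_tele}
\Big|\sum_yp_y\zeta_y\Big|\le\sum_y(p_y-w_*)|\zeta_y|.
\end{equation}
This is clear if $w_*=0$, so let $w_*>0$.

The inputs outside $I\cup k$ that $D$ leaves unknown form two blocks: the $u_l$ for which $v_l$ is revealed, and the $v_l$ for which $u_l$ is revealed. Before conditioning on $\Pi$, the two blocks and $(u_k,v_k)$ are independent. A transcript specifies a rectangle in $(u,v)$. Hence, given also $\Pi$ and $(u_k,v_k)=(i,j)$, the law of the first block depends only on $i$ and that of the second only on $j$. Since $T_{-k}$ is a function of the first block plus a function of the second, its conditional mean has the form $\phi(i)+\psi(j)$.

Let $\Delta_y$ be this mean on the positive edge at $y$ minus this mean on the negative edge. Then $\Delta_{(1,i)}=\psi(i+1)-\psi(i)$ and $\Delta_{(2,j)}=\phi(j-1)-\phi(j)$, so $\sum_y\Delta_y=0$. Moreover, $p_y\zeta_y=s_k\omega_y\Delta_y/2$, where $\omega_y=p_y(1-m_y^2)$ is the harmonic mean of $w_y^+$ and $w_y^-$. Consequently,
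\begin{equation}
\sum_yp_y\zeta_y=\frac{s_k}2\sum_y(\omega_y-w_*)\Delta_y=\sum_yp_y\zeta_y\Big(1-\frac{w_*}{\omega_y}\Big),
\end{equation}
and (\ref{eq_tele}) follows from $w_*\le\omega_y\le p_y$. Because the cycle is connected,
\begin{equation}\label{eq_osc}
\sum_y\frac{(p_y-w_*)^2}{p_y}\le8q\,(\osc\sqrt w)^2\le16q^2\sum_y\Big(\sqrt{w_y^+}-\sqrt{w_y^-}\Big)^2\le32q^2\sum_yp_ym_y^2.
\end{equation}
Combine (\ref{eq_tele}) and (\ref{eq_osc}), and apply the Cauchy--Schwarz inequality over $y$, over the conditioning, and over $k$. This proves (\ref{eq_bQ}).

\paragraph{Part 2}
The polynomial $V(t)=\E\Var(T\mid\mathcal F)$ equals $\E\sum_{k\notin I}(1-m_k^2+\zeta_k)$. Thus
\begin{equation}
J(t):=(1-t)K-V(t)=a-b,\qquad J(0)=\E(\E[T\mid\Pi,D])^2\ge\E(\E[T\mid\Pi])^2.
\end{equation}
Revealing the two-valued variable $\eps_k$ lowers the expected conditional variance of $T$ by
\begin{equation}
\frac{\Cov(T,\eps_k\mid\mathcal F)^2}{\Var(\eps_k\mid\mathcal F)}=\frac{(1-m_k^2+\zeta_k)^2}{1-m_k^2}\ge1-m_k^2+2\zeta_k+\zeta_k^2.
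\end{equation}
If $m_k^2=1$, the decrease and the right side are both zero. Differentiating in the inclusion probability $t$ gives $-(1-t)V'\ge(1-t)K-a+2b+Q$. By (\ref{eq_bQ}),
\begin{equation}
(1-t)J'\ge Q+a-2J\ge\frac{(J-a)^2}{B}-2J.
\end{equation}
Since $a\le B$, it follows that $J'\ge J^2/(8B)$ wherever $t\le1/2$ and $J\ge16B$. If $J(0)\ge16B$, then $J$ stays at least $16B$ on $[0,1/2]$, and $(1/J)'\le-1/(8B)$ there. This gives $0<1/J(1/2)\le1/(16B)-1/(16B)=0$, a contradiction. Hence $J(0)<16B=1024\,q^2G$.

\section{Proof of Result~\ref{res_top}}\label{app_top}
\paragraph{Part 1}
We first show that $\sum_k|\hat F(k)|\le100\sqrt W$. The bound $\sqrt K$ always holds by Parseval's identity. By convexity, we may fix all coins other than those that generate the shares.

In a circuit, each affine combination is a linear form in the submitted symbols plus a function of the earlier gate outputs. By induction, the label is determined by at most $2G$ such forms. The vector of party $k$ is an affine function of $z_k$, so Result~\ref{res_sum} applies with $m=2G$ and gives the bound $100q\sqrt G$.

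In a two-server protocol, every vector shared by party $k$ has the form $g^0+z_kg$, where $g^0$ and $g$ are determined by the current transcript. Servers holding $u$ and $v$ as in Result~\ref{res_share} can produce the shares themselves, as $\xi-u_kg$ and $g^0-\xi+v_kg$, with a fresh public uniform vector $\xi$. Given $z$, the transcript then has the correct law. Fixing the vectors $\xi$ and using Result~\ref{res_share} gives the bound $32q\sqrt G$.

For a fuzzy OR rule, fix a class and compare the keys (score, index) lexicographically. Each party has at most two possible keys; order the parties by their smaller key. The sign of the $j$th party can affect the minimum key only if none of its $j-1$ predecessors shows its smaller key. This has probability at most $2^{1-j}$. Summing over $j$ and over the two classes gives the bound $4$.

\paragraph{Part 2}
We may assume $R\le1/2$, so that every $\theta_k\le1/2$. For $s\in[0,1]$, signs with means $s\theta$ are obtained by independently fixing $\eps_k=1$ with probability $s\theta_k$ and leaving it uniform otherwise. The restricted function comes from the same family, because a party may ignore its sign. Let $a_k$ be the expectation of its $k$th Fourier coefficient. Then
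\begin{equation}
a_k=(1-s\theta_k)\,\E_{s\theta}\partial_kF,\qquad\|a\|_2\le1,\qquad\|a\|_1\le100\sqrt W.
\end{equation}
Every $\theta_k$ outside the $W$ largest is at most $R/\sqrt W$. Therefore
\begin{equation}
\Big|\frac{d}{ds}\E_{s\theta}F\Big|\le2\sum_k\theta_k|a_k|\le2\Big(R\|a\|_2+\frac R{\sqrt W}\|a\|_1\Big)\le202R.
\end{equation}
Integrate over $s$, and repeat the argument for $-\theta$.

\section{Proof of Result~\ref{res_lower}}\label{app_lower}
\paragraph{Part 1}
Let $X$ be uniform. Use the grid of side $h=1/\lfloor\delta^{-1/\beta}\rfloor\in[\delta^{1/\beta},2\delta^{1/\beta}]$. With $L_0=\min\{L,1\}/2$, let $b(x)$ be $L_0$ times the $\beta$th power of the sup-norm distance from $x$ to the boundary of its cell. Its maximum $b_*=L_0(h/2)^\beta$ satisfies $c\delta\le b_*\le\delta/2$. Select $J=\lfloor b_*^\alpha h^{-d}/d\rfloor$ cells. Since $\alpha\beta<d$, we have $J\ge1$ and $Jh^d\asymp\delta^\alpha$ if $\delta_0$ is small.

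For $\sigma\in\{\pm1\}^J$, let $\eta=\sigma_jb$ on the $j$th selected cell and $\eta=0$ elsewhere. This function satisfies the H\"older condition. Since $\alpha\le1/\beta$,
\begin{equation}
\Prob(0<|\eta(X)|\le t)\le Jh^d\min\{1,d\,(t/b_*)^{1/\beta}\}\le t^\alpha.
\end{equation}
All these laws therefore belong to $\mathcal P$.

\paragraph{Part 2}
Fix a query $x$ in cell $j$ and all coordinates of $\sigma$ except $\sigma_j$. Let $P_\pm$ be the law of one party's data when $\sigma_j=\pm1$. For party $k$, we have $dP_+/dP_-=e^{2Z_k}$, where
\begin{equation}
Z_k=\sum_{i:\ X_{k,i}\in\text{cell }j}Y_{k,i}\artanh b(X_{k,i}).
\end{equation}
Flipping all labels in cell $j$ exchanges $P_+$ and $P_-$ and negates $Z_k$. Let $O_k$ be the unordered pair formed by the party's dataset and its flipped version. Its law is the same under $P_+$ and $P_-$, and it determines $|Z_k|$. Let $\eps_k$ be the sign of $Z_k$. If $Z_k=0$, let $\eps_k$ distinguish the two members of $O_k$ by a fixed convention, or be a fair coin if they coincide.

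Given $(O_k)_k$, the data of party $k$ are a function of $\eps_k$, and the $\eps_k$ are independent with means $\sigma_j\tanh|Z_k|$. Let $U$ be the sum of the $W$ largest $Z_k^2$. Result~\ref{res_top} and Jensen's inequality give
\begin{equation}\label{eq_adv}
\big|\E[\hat c(x)\mid\sigma_j=1]-\E[\hat c(x)\mid\sigma_j=-1]\big|\le404\sqrt{\E U}.
\end{equation}

\paragraph{Part 3}
The variable $Z_k$ is a sum of $n$ i.i.d.\ terms, each bounded by $C\delta$ and nonzero with probability at most $C\lambda/n$. Also $|\E Z_k|\le C\lambda\delta^2\le C\delta\sqrt\lambda$. Expanding the fourth moment, and applying Bernstein's inequality, we get
\begin{equation}
\E Z_k^4\le C\delta^4(\lambda+\lambda^2),\qquad\Prob\big(Z_k^2>C\delta^2(\lambda s+s^2)\big)\le2e^{-s}\quad(s\ge1).
\end{equation}
The first bound and $U\le(W\sum_kZ_k^4)^{1/2}$ yield $\E U\le C\delta^2\sqrt{WK(\lambda+\lambda^2)}$. Next, $U\le Wy+\sum_k(Z_k^2-y)_+$ for $y=C\delta^2(\lambda\Lambda+\Lambda^2)$. Integrating the second bound and using $Ke^{-\Lambda}\le W$ yields $\E U\le C\delta^2W(\lambda\Lambda+\Lambda^2)$.

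If $c_0$ is small, (\ref{eq_cond}) makes the right side of (\ref{eq_adv}) at most $1$. The error probability at $x$, averaged over $\sigma_j$, is then at least $1/4$. The excess risk, averaged over $\sigma$, is thus at least a quarter of the integral of $b$ over the selected cells. This is at least $c\delta^{1+\alpha}$.

\section{Proof of Result~\ref{res_agg}}\label{app_agg}
\paragraph{Part 1}
The blocks are drawn with public coins. A party submits its vote if $q\ge3$, and the two indicators of $o_k=\pm1$ if $q=2$. Block sums are free, and each $\chi_b$ takes one gate whose table is drawn publicly. The majority of $M$ bits takes $O(M)$ two-input Boolean gates.

For two servers with shares $S',S''$ of $S_b$, write $\sin(\varphi S_b)=\sin(\varphi S')\cos(\varphi S'')+\cos(\varphi S')\sin(\varphi S'')$. A public coin selects one of the two products. Each server announces an independent sign whose mean is its own factor, and $\chi_b$ is the product of the two signs. For $q=2$, the servers announce their shares of the selected parity. This takes $2M$ bits.

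\paragraph{Part 2}
Extend the votes to an infinite i.i.d.\ sequence, so that the $\chi_b$ become i.i.d. This changes the output only if $\sum_b\nu_b>K$. Each $\nu_b$ is dominated by a geometric variable of mean $K/(4M)$. The probability of this event is therefore at most that of fewer than $M$ successes in $K+M$ trials with success probability $4M/(K+4M)$. Since $K\ge4M$, the expected number of successes is at least $5M/2$, and Chernoff's bound gives $e^{-cM}$.

Let $p=p_++p_-$. A geometric variable $\nu$ of mean $\tau$ satisfies $\E\zeta^\nu=1/(1+\tau(1-\zeta))$ for $|\zeta|\le1$. For $q\ge3$, take $\zeta=\E e^{\mathrm i\varphi o_k}=1-p(1-\cos\varphi)+\mathrm ipr\sin\varphi$ to obtain
\begin{equation}
\E[\chi_b\mid\tau]=\frac12\cdot\frac{\tau pr\sin\varphi}{(1+\tau p(1-\cos\varphi))^2+(\tau pr\sin\varphi)^2}.
\end{equation}
For $q=2$, set $\varphi=1$ for the analysis and take $\zeta=1-2p_\pm$ to obtain
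\begin{equation}
\E[\chi_b\mid\tau]=\frac{\tau pr}{(1+2\tau p_+)(1+2\tau p_-)}\ge\frac{\tau pr}{(1+\tau p)^2}.
\end{equation}
In both cases $0<\varphi\le2\pi/3$, and $\varphi\asymp\sqrt{M/w}$ because $4M\le w\le C_2q^2M$. With $y=\tau p\varphi^2$ and $\xi=r/\varphi$, it follows that
\begin{equation}\label{eq_bias}
\E[\chi_b\mid\tau]\ge\frac{c\,y\xi}{(1+y+y\xi)^2}\ge0.
\end{equation}
At the largest scale $\tau=K/(4M)$, which has probability at least $1/2$, we have $y\asymp Kp/w\ge1/C_2$.

\paragraph{Part 3}
Suppose that $r\le\min\{1/2,\varphi\}$. Then $p\le4p_-$, so $y\asymp1$ at the largest scale, and $\xi\le1$. By (\ref{eq_bias}), $\E\chi_b\ge c\xi$, and hence $M(\E\chi_b)^2\ge cwr^2$.

Otherwise $\xi\ge c$. The quantity $y(1+\xi)=\tau p(\varphi^2+r\varphi)$ is at least $c$ at the largest scale and at most $C$ at the smallest, where $\tau\le1$. It halves from one scale to the next, so it is of order one at some scale. At that scale, (\ref{eq_bias}) is at least $c$. Hence $\E\chi_b\ge c/\ln(eK)$.

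In either case, Hoeffding's bound $\exp(-M(\E\chi_b)^2/2)$ together with Part~2 gives (\ref{eq_err}).

\section{Proofs of Results~\ref{res_main}--\ref{res_skew}}\label{app_rates}
Put $\lambda_W=n\delta_W^{d/\beta}$. Since $1\le W\Lambda\le K$, we have $N^{-\gamma}\le\delta_W\le1$. If $K\le n^{2\beta/d}$, then
\begin{equation}\label{eq_lam}
\delta_W^2\lambda_WW\Lambda=1,\qquad\frac{\lambda_W}\Lambda=\frac{n^{2\gamma}}{W^{1-2\gamma}\Lambda^{2-2\gamma}}\ge\frac{e^{(\Lambda-1)(1-2\gamma)}}{\Lambda^{2-2\gamma}}\ge c.
\end{equation}

\paragraph{Part 1 (Lower Bounds)}
Take $\delta=c_1\delta_W$ in Result~\ref{res_lower}, with a small constant $c_1$. Then $\lambda\le\lambda_W$. By (\ref{eq_lam}), $\lambda\delta^2\le1$ and $\delta^2W(\lambda\Lambda+\Lambda^2)\le Cc_1^2\le c_0$. This proves all lower bounds in Result~\ref{res_main}.

For Result~\ref{res_cost}, take $\delta=D_1N^{-\gamma}$, with $D_1\ge1$ so large that the conclusion of Result~\ref{res_lower} contradicts the assumed risk. Then $K\lambda\delta^2=D_1^{1/\gamma}$ and $K\lambda\ge N^{2\gamma}$. If $\delta>\delta_0$ or $\lambda\delta^2>1$, then $K^*$ is bounded in terms of $D$, and the claim follows from $G\ge1$. Otherwise (\ref{eq_cond}) must fail, so $\delta^4WK\lambda(1+\lambda)>c_0^2$. Hence
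\begin{equation}
q^2G\ge W>c_0^2D_1^{-2/\gamma}\frac{K\lambda}{1+\lambda}\ge c_DK^*.
\end{equation}

For Result~\ref{res_skew}, let $X$ be uniform and $\eta\equiv\pm\theta$, with $\theta=1/(404\sqrt W)$. The inputs are independent of the labels and have the same law in both cases. Given the inputs, party $k$ holds only its label, a sign of mean $\pm\theta$. By Result~\ref{res_top}, the average error probability is at least $1/4$. The excess risk is thus at least $1/(1616\sqrt W)$ in one of the two cases.

\paragraph{Part 2 (Reduction for the Upper Bounds)}
Use a grid of side $h$ with $h^\beta\le C\delta$. Consider a query with $\eta(x)\ge2Lh^\beta$; the negative case is symmetric. Given which samples fall in the cell of $x$, their labels are i.i.d.\ with a mean $\bar\eta\ge\eta(x)/2$. Suppose that every such query satisfies
\begin{equation}\label{eq_goal}
\Prob(\hat c(x)=-1)\le Ce^{-c\bar\eta/\delta}+C\delta^{1+\alpha}.
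\end{equation}
Apply the margin condition to $\{0<|\eta|\le C\delta\}$ and to the shells $\{2^{i}\delta<|\eta|\le2^{i+1}\delta\}$. The excess risk is then at most $C\delta^{1+\alpha}(1+\sum_{i\ge0}2^{i(1+\alpha)}e^{-c2^i})\le C\delta^{1+\alpha}$.

Algorithm~\ref{alg_agg} will be used under (\ref{eq_log}) with $A\ln^3(eN)\le w\le\min\{K,q^2G\}$. Let $M$ be the largest odd integer not exceeding $\min\{w/4,G/C_1\}$. The budget is then respected, $w\le Cq^2M$, and $M\ge cA\ln^3(eN)$. For large $A$, both $e^{-cw}$ and the second term of (\ref{eq_err}) are at most $2N^{-(1+\alpha)}$. They are absorbed in (\ref{eq_goal}), since $\delta\ge N^{-\gamma}$ below.

\paragraph{Part 3 (Result~\ref{res_main}, Item 2)}
Let $\delta=\delta_W$, $w=W$, and $g=\lceil\log_2(2K/W)\rceil\asymp\Lambda$. We may assume that $\delta$ is below a small constant, since the excess risk never exceeds one. By (\ref{eq_lam}), there is a grid with $h\asymp\delta^{1/\beta}$ and $\mu_0nh^d\ge2g$. Run Algorithm~\ref{alg_vote} with $\ell$ equal to the largest odd integer not exceeding $\mu_0nh^d/(2g)$. Then $\ell\asymp\lambda_W/\Lambda$. By Chernoff's bound, a party has at least $g\ell$ samples in the cell with a probability $a\ge1-e^{-1/4}$.

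Let $\rho$ be the mean of a group majority. As a function of $\bar\eta$, it vanishes at zero and has derivative $\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-\bar\eta^2)^{(\ell-1)/2}$. Hence $\rho\ge c\min\{1,\bar\eta\sqrt\ell\}$. The vote probabilities $p_\pm=a2^{-g}(1\pm\rho)^g$ satisfy (\ref{eq_votes}), and $r=\tanh(g\artanh\rho)\ge c\min\{1,g\bar\eta\sqrt\ell\}$. By (\ref{eq_lam}),
\begin{equation}
wr^2\ge c\min\{w,\ \bar\eta^2W\Lambda\lambda_W\}=c\min\{w,\ \bar\eta^2/\delta^2\}.
\end{equation}
Result~\ref{res_agg} now gives (\ref{eq_goal}).

\paragraph{Part 4 (Result~\ref{res_main}, Item 3)}
Let $W=1$, $\delta=\delta_1$, and $g=\lceil\frac14\log_2(2K)\rceil\asymp\Lambda$. Choose $h$ and $\ell$ as in Part~3. Let $Z_k$ be the sum of all labels of party $k$ in the cell, and use the scores $s_{k,\pm}=\mp Z_k$. Predict the sign of the first $Z_k$ of largest absolute value. This is a rule in $\mathfrak S$.

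Given all the $|Z_k|$, the odds that a nonzero $Z_k$ is positive are $((1+\bar\eta)/(1-\bar\eta))^{|Z_k|}\ge e^{2\bar\eta|Z_k|}$. For any $t>0$, the error probability is therefore at most
\begin{equation}\label{eq_sel}
\E e^{-2\bar\eta\max_k|Z_k|}\le e^{-2\bar\eta t}+\E[e^{-\bar\eta Z_1}]\,\Prob(Z_1<t)^{K-1}.
\end{equation}
A label $Y$ in the cell has $\E e^{-\bar\eta Y}\le e^{-\bar\eta^2/2}$ by Hoeffding's lemma, so $\E e^{-\bar\eta Z_1}\le e^{-c\lambda_1\bar\eta^2}$.

Take $t=g\sqrt\ell/4\asymp1/\delta$. A sum of $\ell$ fair signs takes odd values, each with probability at most $\ell^{-1/2}$. It is therefore at least $\sqrt\ell/4$ with probability at least $1/4$, and a positive mean only increases this probability. With probability at least $c$, a party has $g$ full groups. Its remaining labels have a nonnegative sum with probability at least $1/2$. Hence $\Prob(Z_1\ge t)\ge c4^{-g}\ge cK^{-1/2}$.

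With $s=\bar\eta/\delta$, the bound (\ref{eq_sel}) is at most $e^{-cs}+C\exp(-cs^2/\Lambda-c\sqrt K)$. Since $\sqrt K\ge c\Lambda$ and $s^2/\Lambda+\Lambda\ge2s$, this is at most $Ce^{-cs}$, which gives (\ref{eq_goal}).

\paragraph{Part 5 (Upper Bounds in Results~\ref{res_cost} and~\ref{res_skew})}
For arbitrary $n$ and $K$ satisfying (\ref{eq_log}), let $w=\min\{K,q^2G,N^{2\gamma}\}$ and $\delta=w^{-1/2}$. We show that
\begin{equation}\label{eq_sparse}
\mathcal E^*(\mathfrak A)\le Cw^{-(1+\alpha)/2}.
\end{equation}
If $w<A\ln^3(eN)$, then $N$ is bounded and the claim is trivial. Otherwise take $h=1/\lceil(N/w)^{1/d}\rceil$. Then $nh^d\asymp w/K\le1$, and $h^\beta\le\delta$ because $w\le N^{2\gamma}$. Run Algorithm~\ref{alg_vote} with $g=\ell=1$. The votes have $p_++p_-\asymp w/K$ and $r=\bar\eta$. Result~\ref{res_agg} gives (\ref{eq_goal}), and hence (\ref{eq_sparse}).

If $K\le N^{2\gamma}$, item~2 of Result~\ref{res_cost} is Part~3 with $W=K$. If $K>N^{2\gamma}$, it is (\ref{eq_sparse}) with $w=N^{2\gamma}$. Finally, in the setting of Result~\ref{res_skew}, the first samples of the $K$ parties are i.i.d.\ from $P$. Applying (\ref{eq_sparse}) to these samples alone, with $N=K$ and $w=q^2G$, gives the bound $C/(q\sqrt G)$.

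\end{document}
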